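\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title{A Short Proof of the Regret Bound for Distributed Stable Strategy Learning over Markovian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a network in which $M$ users share $K$ orthogonal channels, and the rate of every user on every channel is an unknown restless Markov chain. Gafni and Cohen proposed the Distributed Stable Strategy Learning (DSSL) algorithm for this network, and bounded its regret against the stable matching by an explicit logarithmic function of time. We give a short, self-contained proof of their bound. One tail estimate and a pigeonhole argument show that the allocation becomes correct, and stays correct, after a finite expected number of exploitation slots. Only the exploration term remains at order $\log t$, which sharpens the original result. The original analysis credits an exploring user with its rate even when it collides. With that accounting we obtain the bound with its original constants. Without it the stated bound is false, and the same proof gives a corrected coefficient.
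\end{abstract}

\section{Introduction}

A band of $K$ orthogonal channels is shared by $M\le K$ users, each of which picks one channel per time slot. The rate of a user on a channel follows a finite Markov chain that keeps moving when nobody observes it. The users do not know these chains. Their aim is to settle, without a coordinator, on the stable matching defined by the mean rates \cite{LZY}, and the total rate lost on the way is the \emph{regret}. The main theorem of Gafni and Cohen \cite[Theorem 1]{GC} is an explicit $O(\log t)$ bound on the regret of their DSSL algorithm. This paper proves that bound by a simpler route.

\subsection{Main Results}

The proof in \cite{GC} first shows that the estimated exploration coefficients are eventually trapped between two deterministic ones. A second large-deviation argument, with confidence radii, bounds the probability of a wrong allocation in each exploitation phase. The three types of phase are then charged separately. The proof imports a Chernoff bound \cite{Lezaud}, a bound on transients \cite{AVW}, and a bound on the matching delay \cite{LZY}.

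\paragraph{A shorter argument}
DSSL samples every user--channel pair at a rate between a floor and a cap, and we use only these two levels. The floor alone decides every comparison between rates that are far apart. A close comparison sends both of its pairs to the cap, which decides it permanently. There are only $MK$ pairs, so the allocation soon freezes. The analysis therefore needs no ideal exploration coefficients, no confidence radii, and no error probabilities for individual phases. None of the three imported results is used. The tail estimate and the bound on transients both come from one solution of Poisson's equation.

\paragraph{A sharper bound}
Theorem \ref{th:main} keeps the leading exploration term of \cite{GC} and replaces all the other terms, including a second logarithmic one, by $O(\log\log t)$. It holds for every value of the tuning parameter $\epsilon$ and does not require reversible chains. It also allows a user's information about its competitors to date from the last allocation phase.

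\paragraph{The precise statement}
The statement in \cite{GC} needs care at three points. At each we adopt the meaning that its proof uses. The constant $L$ contains the number of states. The gap $\Delta_{\min}$ covers columns of the rate matrix as well as rows. An exploring user is credited with its rate even in a collision. Section \ref{sec:examples} shows that the bound fails if any one of these is dropped. The third differs from the collision model of \cite{GC}, so we also prove a corrected bound for that model.

\subsection{Related Work}

DSSL builds on the regenerative sampling of Tekin and Liu \cite{TL}, the geometrically growing epochs of Liu, Liu and Zhao \cite{LLZ}, and the adaptive exploration rates of \cite{ASR}. Didi and Cohen \cite{DC} extended it to interference graphs, and their constants agree with ours on the first two points above. We know of no proof of the DSSL bound other than that of \cite{GC}. From it we keep the count of exploration phases, the cost of an exploration slot, and the idea of splitting time at the last large estimation error.

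The other ingredients have familiar sources. Hoeffding inequalities for Markov chains were derived from Poisson's equation by Glynn and Ormoneit \cite{GO}, and from hitting times by Moulos \cite{Moulos}. Their variance proxies are quadratic in the time scale of the chain, whereas the constant $L$ calls for a linear one, as in \cite{Lezaud,CLLM}. We obtain it from a first-order perturbed test function, a standard device in averaging theory \cite{Kushner}. The link to eigenvalues is the classical formula for Kemeny's constant \cite{KS,Hunter}, whose short proof we include. Our pigeonhole step is in the spirit of the ``explore or exploit'' counting of Kearns and Singh \cite{E3}.

\section{System Model and Problem Formulation}
\label{sec:model}

We write $e=(i,k)$ for the pair formed by user $i$ and channel $k$, and exclude the trivial case $K=1$. The rate $r_e(n)$ in slot $n$ is an irreducible aperiodic Markov chain on a finite set $\mathcal X^e\subset[0,\infty)$, with transition matrix $P^e$, stationary law $\pi_e$ and stationary mean $\mu_e$. Given the whole history of the network up to slot $n$, the law of $r_e(n+1)$ is $P^e(r_e(n),\cdot)$, as is the case for independent chains. Initial states are arbitrary. A user always observes the rate of the channel it selects. It collects that rate if it is alone on the channel, and nothing otherwise. The entries of $U=(\mu_{i,k})$ are distinct.

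\subsection{Notations}

Let $X_{\max}\ge2$ be the largest number of states of a chain, $x_{\max}$ the largest rate, and $\pi_{\min}$ the smallest stationary probability. Let $M^e_{\max}$ be the largest mean hitting time between distinct states of $P^e$, and put
\[
r_{\max}=\max_e\sum_{x\in\mathcal X^e}x,\qquad
\hat\pi_{\max}=\max_{e,x}\max\{\pi_e^x,1-\pi_e^x\},\qquad
A_{\max}=\max_e\frac{\sum_{x\in\mathcal X^e}x}{\min_x\pi_e^x}.
\]
Let $\bar\lambda_{\min}=1-\lambda_{\max}$, where $\lambda_{\max}$ is the largest real part of an eigenvalue other than $1$ of any $P^e$. Define
\begin{equation}\label{eq:L}
L=\frac{28X_{\max}^2r_{\max}^2\hat\pi_{\max}^2}{\bar\lambda_{\min}},\qquad
H=\frac{x_{\max}(X_{\max}-1)}{\bar\lambda_{\min}},
\end{equation}
and let $\Delta_{\min}$ be the least distance between two entries of $U$. The proof uses only the following two properties of $L$ and $\Delta_{\min}$:
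\begin{equation}\label{eq:hyp}
L\ge20x_{\max}H,\qquad
0<\Delta_{\min}\le|\mu_e-\mu_f|\quad\text{for $e\ne f$ in a common row or column.}
\end{equation}
The first holds because $X_{\max}^2\ge4(X_{\max}-1)$, $r_{\max}\ge x_{\max}$ and $\hat\pi_{\max}\ge1/2$. Ordering eigenvalues by modulus can only increase $L$, so that convention is covered too.

\begin{remark}\label{rem:param}
Equation (1) of \cite{GC} prints $x_{\max}$ in place of $X_{\max}$, while its appendix uses $X_{\max}$. The printed value also satisfies \eqref{eq:hyp} whenever $7r_{\max}^2\hat\pi_{\max}^2\ge5(X_{\max}-1)$. Our $\Delta_{\min}$ is the one defined in words in \cite{GC}. The formula displayed there lists only differences within rows.
\end{remark}

\subsection{A Stable Channel Allocation}

Let $s$ be any $M\times K$ matrix. Whenever entries are compared, ties are broken by a fixed ordering of the pairs.

\begin{definition}[\cite{LZY}]
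A one-to-one assignment of channels to users is \emph{stable} for $s$ if, whenever $s_{i,k}$ exceeds the entry of user $i$ on its assigned channel, channel $k$ is assigned to a user $j$ with $s_{j,k}>s_{i,k}$.
\end{definition}

There is exactly one such assignment, denoted by $S_s$. Indeed, it must contain the largest entry, after which we delete that row and column and repeat. Put $S=S_U$ and $\mu^*=\sum_i\mu_{i,S(i)}$.

\subsection{The Objective}

The regret $r(t)$ is $t\mu^*$ minus the expected total rate collected in the first $t$ slots. Let $r^\circ(t)$ be the same quantity when an exploring user is credited with its rate even if it collides. The analysis in \cite{GC} concerns $r^\circ$, since it charges a slot in which user $i$ explores channel $k$ the amount
\begin{equation}\label{eq:c}
c_{i,k}=\mu_{i,S(i)}+\mu_{S^{-1}(k),k}-\mu_{i,k}.
\end{equation}
The middle term is zero if $S$ leaves $k$ unused. Stability gives $c_{i,k}\ge0$. As in \cite{GC}, the constants in $O(\cdot)$ may depend on the system and on the parameters of the algorithm, but not on $t$.

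\section{The Distributed Stable Strategy Learning (DSSL) Algorithm}
\label{sec:alg}

This section restates the algorithm of \cite[Section III]{GC} in the notation of our proof.

\subsection{The exploration phase}

Let $T_e$ be the number of samples retained for the pair $e$, and $\bar s_e$ their mean. The first phase of each pair, at initialization, retains one sample. After $j$ phases, the next one has two parts. In the \emph{random epoch} the user stays on the channel until the last retained state reappears. In the \emph{deterministic epoch} it retains the following $4^j$ observations, and then updates $T_e$ and $\bar s_e$. Thus $T_e=(4^j-1)/3$ after $j$ phases, and each phase turns $T_e$ into $4T_e+1$.

\subsection{The allocation phase}

The users run deferred acceptance \cite{GS} on $s=\bar s$ by carrier sensing. At each stage, every unassigned user tries its best untried channel, and every channel keeps the contender with the largest entry. The holder of a channel only improves, so the outcome is $S_s$. The set of users that try channel $k$ is
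\begin{equation}\label{eq:T}
\cT_k(s)=\{i:\ s_{i,k}\ge s_{i,S_s(i)}\}.
\end{equation}
As in \cite{GC}, the phase also tells each member of $\cT_k(s)$ the largest entry of the other members on channel $k$.

All channels already tried by an unassigned user are held by other users. Hence a user tries only channels among its $M$ best, and the phase has at most $M^2$ stages, each of at most two slots.

\subsection{The exploitation phase}

The $n$th exploitation phase lasts $2\cdot4^{n-1}$ slots. The users follow the latest allocation and retain no samples.

\subsection{Parameter setting}

Given a matrix $s$ and sets of users $\cT=(\cT_k)$, we attach two gaps to $e=(i,k)$.
\begin{itemize}
\item The \emph{row gap} is the distance from $s_e$ to the nearest of the $\min\{M,K-1\}$ largest other entries in its row. If $s_e$ is among the $M$ largest in the row, this is the distance to the nearest other entry. Otherwise it is the distance to the $M$th largest.
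\item The \emph{column gap} is $|s_e-\max_{j\in\cT_k\setminus\{i\}}s_{j,k}|$ if $\cT_k$ contains $i$ and another user, and is infinite otherwise.
\end{itemize}
Let $g_e(s;\cT)$ be the smaller of the two, and $g_e(s)=g_e(s;\cT(s))$. Order statistics are $1$-Lipschitz in the maximum norm, so
\begin{equation}\label{eq:lip}
|g_e(s;\cT)-g_e(s';\cT)|\le2\max_f|s_f-s'_f|.
\end{equation}
User $i$ computes this gap from its own current sample means, with the sets and the other users' entries taken from the last allocation phase. Before the first allocation it uses the row gap alone. Call the result $\hat g_e$, and note that $\hat g_e\le x_{\max}$. For a parameter $\epsilon>0$, equations (6), (7), (9), (11) and (12) of \cite{GC} read
\[
\widehat D_e=\frac{4L}{\max\{\Delta_{\min}^2,\ \hat g_e^2-\epsilon\}},\qquad
I=\frac{7\epsilon^2}{48(r_{\max}+2)^2L}.
\]
We call $F=2/I$ the \emph{floor} and $C=4L/\Delta_{\min}^2$ the \emph{cap}, and put $\bar A=\max\{F,C\}$.

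\subsection{Choosing between the phases}

The pair $e$ \emph{passes the test} at time $t$ if
\begin{equation}\label{eq:test}
T_e>\max\{\widehat D_e,F\}\log t.
\end{equation}
Time is divided into cycles. Cycle $n$ consists of a possibly empty \emph{learning period} followed by the $n$th exploitation phase. The initialization opens the first learning period. Each later cycle opens with a test of all pairs, and its learning period is empty if they all pass.

During a learning period, a user with failing pairs explores one of them, in any order. The other users stay on their assigned channels (or where they are, before the first allocation). As with the interrupted exploitation phases of \cite{GC}, this waiting does not advance the common counter $n$. Whenever an exploration phase ends, the users that are not exploring repeat their tests. Once nobody is exploring and all pairs pass, an allocation phase closes the period.

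\section{Regret Analysis}

Let $\gamma_{i,k}$ be the smaller of $\min_{\ell\ne k}|\mu_{i,k}-\mu_{i,\ell}|$ and the column gap of $(i,k)$ for $U$ and $\cT(U)$. Then $\gamma_e\le g_e(U)$. The coefficients of \cite[(15)--(16)]{GC} are\footnote{The two cases in \cite{GC} correspond to the two terms of the inner maximum. We read the gaps as in its definitions (4) and (8): differences are squared before minimizing, and the column term involves only members of $\cT_k(U)$.}
\begin{equation}\label{eq:A}
A_e=\max\left\{\frac2I,\ \frac{4L}{\max\{\Delta_{\min}^2,\ \gamma_e^2-2\epsilon\}}\right\}.
\end{equation}

\begin{theorem}\label{th:main}
In the model of Section \ref{sec:model}, run DSSL with any $\epsilon>0$ and any $L$ and $\Delta_{\min}$ that satisfy \eqref{eq:hyp}. Then
\begin{align}
r^\circ(t)&\le4\sum_eA_ec_e\log t+O(\log\log t),\label{eq:main1}\\
r(t)&\le4\sum_eA_e(c_e+\mu_e)\log t+O(\log\log t).\label{eq:main2}
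\end{align}
\end{theorem}

The Appendix contains the proof. To compare with \cite{GC}, put $J_e(t)=\lfloor\log_4(3A_e\log t+1)\rfloor+1$. The bound stated there is $B(t)+O(1)$, where
\begin{align*}
B(t)={}&\sum_e\big(4A_e\log t+1+M^e_{\max}J_e(t)\big)c_e
+\Big((1+M^2)A_{\max}+2\mathrm e\,\mu^*\log(M+1)\Big)\sum_eJ_e(t)\\
&+\Big(A_{\max}+(M^2K+MK)\frac{6X_{\max}}{\pi_{\min}}\mu^*\Big)\Big\lceil\log_4\big(\tfrac32t+1\big)\Big\rceil .
\end{align*}

\begin{corollary}[Theorem 1 of \cite{GC}]\label{cor}
Under the same assumptions, $r^\circ(t)\le B(t)+O(1)$. The same bound holds for $r(t)$ with $c_e+\mu_e$ in place of $c_e$.
\end{corollary}

Indeed, $B(t)$ contains the leading term of \eqref{eq:main1}, and its other terms are nonnegative. The last of them grows like a positive multiple of $\log t$, so it absorbs $O(\log\log t)$ up to an additive constant.

\section{Examples}
\label{sec:examples}

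Two examples show that the conventions of Section \ref{sec:model} are needed. They use notation and facts from the Appendix, and play no part in the proof of Theorem \ref{th:main}. In both, rates are independent across pairs and slots. The regret is then the expected sum of the losses in mean rate, and the retained samples form independent i.i.d.\ sequences. In both, $S$ maximizes the total mean rate, so no slot contributes negatively to $r(t)$.

\subsection{Collisions during exploration}

We show that $r(t)\le B(t)+O(1)$ can fail. Take rates in $\{0,1\}$, $\epsilon=0.01$, and
\[
U=\begin{pmatrix}0.9&0.3+\delta&0.3\\0.4&0.8&0.1\end{pmatrix}
\]
with $\delta=\Delta_{\min}$ small. Then $S(i)=i$ and $A_{1,2}=A_{1,3}=C=4L/\delta^2$, while $L$ and the other $A_e$ stay bounded as $\delta\to0$. Since $c_{1,2}+c_{1,3}<2$, we have $\lim_tB(t)/\log t\le8C+\beta$. Here $\beta$, and $\beta'$ below, do not depend on $\delta$.

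After the cycle $n^*$ of Lemma \ref{lem:freeze}, the pairs $(1,2)$ and $(1,3)$ have $\hat g_e\le\delta+2\eta\le\sqrt\epsilon$, so they are tested at the cap. Given $T=(4^j-1)/3$, let $n$ be the least integer with $C\log4^{n-2}\ge T$, and put $t=4^n$. The first $n-1$ exploitation phases take fewer than $t/6$ slots. By \eqref{eq:count} and Markov's inequality, with probability tending to $1$ as $j\to\infty$, the $n$th one has begun by time $t$ and $n>n^*$. On this event both pairs have more than $T$ samples, hence at least $4T+1\ge4C\log(t/64)$.

A sample of $(1,3)$ costs at least $0.6$. A sample of $(1,2)$ costs $1.7$ when user 2 is on channel 2. By the Appendix, user 2 is elsewhere for at most $4\sum_kA_{2,k}\log t+O(\log\log t)$ slots in expectation. Therefore $\limsup_tr(t)/\log t\ge9.2C-\beta'$, which exceeds $8C+\beta$ for small $\delta$.

\subsection{The parameters $L$ and $\Delta_{\min}$}

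Take rates in $\{0,b\}$, $\epsilon=1$, $0<\delta\le1/8$, and
\[
U=b\begin{pmatrix}1/2+\delta&1/8\\1/2-\delta&1/4\end{pmatrix}.
\]
The unstable matching loses at least $b/8$ per slot. Suppose for a moment that $\delta$ is replaced by $-\delta$. By the strong law there is an $N_0$ such that, with probability at least $1/2$, the pair $(2,1)$ has the largest sample mean whenever all four sample sizes are at least $N_0$. Restrict this event to sample sizes at most $m=\lfloor4\bar A\log t+1\rfloor$. Comparing likelihoods, its probability under the original $U$ is at least
\[
\frac12\Big(\frac{1-2\delta}{1+2\delta}\Big)^{2m}=\Omega\big(t^{-40\delta\bar A}\big).
\]
On this event, all but boundedly many exploitation slots up to time $t$ use the unstable matching, by \eqref{eq:test} and \eqref{eq:count}. The estimate \eqref{eq:count} does not rely on \eqref{eq:hyp}. Hence both $r(t)$ and $r^\circ(t)$ are at least $\Omega(t^{1-40\delta\bar A})-O(\log t)$.

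With $x_{\max}$ in place of $X_{\max}$ in $L$, fixing $\delta$ and letting $b\to0$ gives $\bar A=O(b^2)$. With $\Delta_{\min}$ taken over rows only, fixing $b=1$ and letting $\delta\to0$ keeps $\bar A$ bounded. Either way $40\delta\bar A$ falls below $1$, and the regret grows polynomially.

\section{Conclusion}

The logarithmic regret of DSSL follows from its two extreme sampling rates. Once the estimates are accurate at these two levels, the allocation freezes at the stable matching within $MK$ further cycles. From then on the only cost of order $\log t$ is that of the exploration samples. This gives the bound of Gafni and Cohen under their accounting, and a corrected bound when collisions also erase the rate of the exploring user.

\section{Appendix}

Here we prove Theorem \ref{th:main}.

\medskip\noindent\textbf{Counting the phases:}
Let $N_e(t)$ be the number of samples of $e$ retained in the first $t$ slots. Let $Z(t)$ be the number of these $t$ slots in which an allocation phase or some random epoch is running. An exploration phase begun by time $t$ starts with $T_e\le\bar A\log t$ and ends with $4T_e+1$ samples. So the number of exploration phases begun by time $t$ has a deterministic bound of order $\log\log t$, and the same is true of allocation phases. An allocation phase has bounded length, and a random epoch has conditional mean length at most $1+M^e_{\max}$. Therefore
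\begin{equation}\label{eq:count}
N_e(t)\le4\bar A\log t+1,\qquad \E Z(t)=O(\log\log t).
\end{equation}
Learning periods occupy at most $Z(t)+\sum_eN_e(t)$ of the first $t$ slots, which is $O(\log t)$ in expectation. Hence almost surely every learning period ends, and by \eqref{eq:test} every pair is sampled infinitely often.

The slot just before a retained sample of $e$, other than the first, is a stopping time at which $r_e$ equals the previous retained sample. By the strong Markov property, the retained samples form a Markov chain with matrix $P^e$. Let $\bar Y_e(N)$ be the mean of the first $N$ of them.

\medskip\noindent\textbf{Accuracy of the sample means:}

\begin{lemma}\label{lem:poisson}
Fix a pair $e$, and write $P=P^e$ and $\mu=\mu_e$.
\begin{itemize}
\item[(a)] For each of the two functions $\varphi(x)=\pm(x-\mu)$ there is $h:\mathcal X^e\to[0,H]$ with $h-Ph=\varphi$.
\item[(b)] For $a>0$ and $N\ge1$, we have $\Pr(|\bar Y_e(N)-\mu|\ge a)\le3\exp(-5Na^2/L)$.
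\end{itemize}
\end{lemma}

\begin{IEEEproof}
(a) Let $Q(x,y)$ be $\pi_e^y$ times the mean hitting time of $y$ from $x$, with $Q(y,y)=0$. Conditioning on the first step, and using that the mean return time to $y$ is $1/\pi_e^y$, we get
\[
(\Id-P)Q=\Pi-\Id,
\]
where every row of $\Pi$ is $\pi_e$. In particular $(\Id-P)Q\mathbf1=0$, so $Q\mathbf1=\kappa\mathbf1$ for a constant $\kappa$. On functions modulo constants, the identity says that $Q=-(\Id-P)^{-1}$. Since $Q$ has trace zero,
\[
\kappa=\sum_{\lambda\ne1}\frac1{1-\lambda}\le\frac{X_{\max}-1}{\bar\lambda_{\min}},
\]
where $\lambda$ runs over the eigenvalues of $P$ with multiplicity, and we used $|1-\lambda|\ge\bar\lambda_{\min}$. Take $h=Qu$, with $u(x)=x_{\max}-x$ or $u(x)=x$. Then $0\le h\le\kappa x_{\max}\le H$, and $h-Ph=\Pi u-u=\pm(x-\mu)$.

(b) We may assume $a\le x_{\max}$. For $\theta>0$ let $w=1+\theta h\ge1$. Then $Pw=w-\theta\varphi\le w\exp(-\theta\varphi/w)$, so
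\[
\exp(\theta\varphi)\,Pw\le w\exp(\theta^2\varphi h/w)\le w\exp(\theta^2x_{\max}H).
\]
Let $Y_1,Y_2,\dots$ be the retained samples. Applying this inequality $N$ times gives
\[
\E\Big[w(Y_{N+1})\exp\Big(\theta\sum_{j\le N}\varphi(Y_j)\Big)\Big]\le(1+\theta H)\exp(N\theta^2x_{\max}H).
\]
Choose $\theta=a/(2x_{\max}H)$. By Markov's inequality, $\Pr(\sum_{j\le N}\varphi(Y_j)\ge Na)\le\frac32\exp(-Na^2/(4x_{\max}H))$. Add the bounds for the two signs and use \eqref{eq:hyp}.
\end{IEEEproof}

\begin{definition}\label{def:nu}
Put $\eta=\epsilon/(8x_{\max})$. Let $\nu$ be the least integer $m\ge1$ such that, for every pair $e$,
\[
|\bar Y_e(N)-\mu_e|<\eta\ \text{ for all }N\ge F\log4^m,\qquad
|\bar Y_e(N)-\mu_e|<\Delta_{\min}/2\ \text{ for all }N\ge C\log4^m.
\]
\end{definition}

The two relevant exponents are
\[
\frac{5F\eta^2}{L}=\frac{15}{14}\cdot\frac{(r_{\max}+2)^2}{x_{\max}^2}\ge\frac{15}{14},\qquad
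\frac{5C(\Delta_{\min}/2)^2}{L}=5.
\]
Summing the geometric bounds of Lemma \ref{lem:poisson}(b) over $N$ and $e$ gives $\Pr(\nu>m)=O(4^{-15m/14})$. Hence
\begin{equation}\label{eq:nu}
\E\,4^\nu<\infty.
\end{equation}

\medskip\noindent\textbf{The allocation freezes:}
This part of the proof is deterministic. For a matrix $s$, call the following comparisons \emph{decisive}: each assigned pair $(i,k)$, $k=S_s(i)$, against every other pair in its row, and against every $(j,k)$ with $j\in\cT_k(s)\setminus\{i\}$.

\begin{lemma}\label{lem:decisive}
(a) If the comparison of $e$ with $f$ is decisive for $s$, then $g_e(s)$ and $g_f(s)$ are at most $|s_e-s_f|$. (b) If $s'$ agrees with $s$ on all comparisons decisive for $s$, then $S_{s'}=S_s$ and $\cT(s')=\cT(s)$.
\end{lemma}

\begin{IEEEproof}
An assigned entry is among the $M$ largest in its row, and is the largest among the contenders for its channel. So (a) follows from the definition of the gaps. For (b), the row comparisons show that each user prefers the same channels to its $S_s$-channel under $s'$ as under $s$. By \eqref{eq:T} it contends for each of them, and the column comparisons show that it still loses to the holder. Thus $S_s$ is stable for $s'$. Uniqueness and \eqref{eq:T} finish the proof.
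\end{IEEEproof}

\begin{lemma}\label{lem:freeze}
Let $n^*=\nu+MK+2$. In all cycles after cycle $n^*$, the assignment is $S$ and every test has $\max\{\widehat D_e,F\}\le A_e$.
\end{lemma}

\begin{IEEEproof}
Let $s^n$ be the matrix of sample means during the $n$th exploitation phase. This is also the matrix on which the latest allocation was run. Tests in cycles $n\ge\nu+2$ take place at times at least $4^\nu$, and all pairs pass before each exploitation phase. So from the exploitation phase of cycle $\nu+2$ onward, every sample mean is within $\eta$ of its true value.

Say that $e$ is \emph{tight} in cycle $n$ if $g_e(s^n)\le4\eta$, and \emph{saturated} in cycle $n$ if $s^n_e$ is based on at least $C\log4^\nu$ samples. Suppose that $e$ is tight in a cycle $n\ge\nu+2$. The tests of cycle $n+1$ use the sets $\cT(s^n)$ and entries within $2\eta$ of $s^n$. By \eqref{eq:lip} they have $\hat g_e\le8\eta$, so $\hat g_e^2\le8\eta x_{\max}=\epsilon$ and $\widehat D_e=C$. Hence $e$ is saturated from cycle $n+1$ onward.

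Each pair is therefore tight and unsaturated in at most one of the $MK+1$ cycles $\nu+2,\dots,n^*$. So in one of these cycles, say $m$, every tight pair is saturated.

Let $s'$ be $U$ or any $s^n$ with $n\ge m$, and let $e,f$ be a decisive comparison for $s^m$.
\begin{itemize}
\item If $|s^m_e-s^m_f|>4\eta$, then $s'$ orders $e,f$ as $s^m$ does, because its entries are within $2\eta$ of those of $s^m$.
\item Otherwise $e$ and $f$ are tight by Lemma \ref{lem:decisive}(a), hence saturated. Their entries in both $s^m$ and $s'$ then differ from the true means by less than $\Delta_{\min}/2$, so both matrices order them as $U$ does.
\end{itemize}
By Lemma \ref{lem:decisive}(b), all these matrices have the same matching and the same sets, namely $S$ and $\cT(U)$.

After cycle $n^*$, \eqref{eq:lip} thus gives $|\hat g_e-g_e(U)|\le2\eta$ at every test. Both gaps are at most $x_{\max}$, so $\hat g_e^2\ge g_e(U)^2-4\eta x_{\max}\ge\gamma_e^2-\epsilon$. Comparing with \eqref{eq:A} proves the second claim.
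\end{IEEEproof}

\begin{remark}
The formulas in \cite{GC} are written as if the tests could use the other users' current sample means, and the true rankings and contender sets. Lemma \ref{lem:freeze} holds in that reading too. Current means change nothing in the proof. With the true rankings and sets, $|\hat g_e-g_e(U)|\le2\eta$ from cycle $\nu+3$ onward, so every pair with $g_e(U)\le4\eta$ is saturated in that cycle. The two cases above then apply with $U$ in place of $s^m$.
\end{remark}

\noindent\textbf{Regret due to transients:}
Fix either accounting, $r$ or $r^\circ$. For $e=(i,k)$, let $\xi_e(n)$ indicate that slot $n$ is outside the allocation phases and that user $i$ is credited with $r_e(n)$. This indicator is determined before slot $n$. Take $h$ from Lemma \ref{lem:poisson}(a) with $h-P^eh=\mu_e-x$. Then
\[
\E\sum_{n\le t}\xi_e(n)\big(\mu_e-r_e(n)\big)
=\E\sum_{n\le t}\xi_e(n)\big(h(r_e(n))-h(r_e(n+1))\big).
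\]
On each run of consecutive slots with $\xi_e=1$, the last sum telescopes to at most $H$. The indicator changes only when an exploration or allocation phase starts or ends, so there are $O(\log\log t)$ runs. Rates collected in allocation phases are nonnegative. Hence the regret is at most
\begin{equation}\label{eq:loss}
\E\sum_{n\le t}\ell(n)+O(\log\log t),\qquad\text{where }\ \ell(n)=\mu^*-\sum_e\xi_e(n)\mu_e\le\mu^*.
\end{equation}

\medskip\noindent\textbf{Regret up to cycle $n^*$:}
Let $\tau$ be the last slot of cycle $n^*$, and $\sigma=\min\{t,\tau\}$. The first $n^*$ exploitation phases take fewer than $4^{n^*}$ slots. By \eqref{eq:count},
\[
\sigma\le4^{n^*}+Z(t)+MK(4\bar A\log\sigma+1).
\]
The last term is at most $\sigma/2$ plus a deterministic constant. So \eqref{eq:count} and \eqref{eq:nu} give $\E\sigma=O(\log\log t)$. The first $\sigma$ slots, together with all slots counted by $Z(t)$, thus contribute $O(\log\log t)$ to \eqref{eq:loss}.

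\medskip\noindent\textbf{Regret after cycle $n^*$:}
In each remaining slot, every user is on its stable channel or in a deterministic epoch, by Lemma \ref{lem:freeze}. A user $i$ that samples channel $k$ gives up $\mu_{i,S(i)}$, deprives the owner of $k$ of at most $\mu_{S^{-1}(k),k}$, and under $r^\circ$ receives $\mu_{i,k}$. So $\ell(n)$ is at most the sum, over the pairs sampled in slot $n$, of $c_e$ for $r^\circ$ and of $c_e+\mu_e$ for $r$.

By Lemma \ref{lem:freeze}, an exploration phase of $e$ begun in $(\tau,t]$ starts with $T_e\le A_e\log t$. Hence at most $4A_e\log t+1$ samples of $e$ are retained in $(\tau,t]$. Multiplying by the nonnegative cost of a sample and summing over $e$ gives \eqref{eq:main1} and \eqref{eq:main2}. \hfill$\square$

\end{document}
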